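# The Depth of Distance-Restricted Folklore Weisfeiler-Leman GNNs Depends on the Parity of the Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-DRFWL(2) GNNs of Zhou, Feng, Wang and Zhang make each layer of FWL(2) cheaper by storing only the node pairs at distance at most $d$. We determine how many such layers are needed to reach the full discriminative power of the model on $n$-node graphs. For FWL(2) itself, the answer was recently shown to be $\Theta(n)$. For $d$-DRFWL(2), we prove that it is **$\Theta(n^2)$ for every odd $d$ and $\Theta(n^{3/2})$ for every even $d$**. The lower bounds hold for connected, unlabeled graphs that FWL(2) separates in $O(\log n)$ iterations. We also determine the depth on graphs of maximum degree $\Delta$, up to a factor $O(\log^2\Delta)$, and show that near-linear depth suffices on planar graphs. The matrix algebras behind the best bounds for FWL(2) are not available once pairs are discarded. We replace them with a potential function on randomly sampled rows of the coloring, which applies to any symmetric set of stored pairs that contains the diagonal.

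## 1 Introduction

The cost of a graph neural network (GNN) is the cost of one layer times the number of layers. Much of the work on expressive GNNs aims at the first factor. The 2-dimensional Folklore Weisfeiler-Leman test, FWL(2), colors all $n^2$ node pairs and spends cubic time on an iteration. Zhou et al. [1] proposed to keep only the pairs at distance at most $d$. On sparse graphs, a layer of their $d$-DRFWL(2) GNN is far cheaper than a layer of FWL(2). The model still counts cycles of length up to 6 for $d=2$, and up to 7 for $d=3$.

The discriminative power of these models is defined through the stable coloring, so it involves the second factor as well. For FWL(2) this factor is understood. Döring and Neuen [2] proved that the coloring is stable after $5(n-1)$ iterations, which matches the linear lower bound of Fürer [3]. For $d$-DRFWL(2), we know of no earlier upper bound besides the number of stored pairs. That number is $O(\min\{n^2,n\Delta^d\})$ at maximum degree $\Delta$. This leads to our question: **how many layers does the distance restriction cost?**

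The answer depends on the parity of $d$. An unrestricted test is fast because it can compose any two relations that it has already learned. A restricted test can be forced to pass information along a long chain of stored pairs, one pair per iteration. However, the stored pairs cannot be chosen freely. All nodes within distance $d/2$ of a common midpoint are within distance $d$ of each other, and this creates shortcuts. For odd $d$, **the midpoint of a path of length $d$ lies on an edge**, and there can be quadratically many edges. For even $d$, **the midpoint is a node**, and there are only $n$ nodes. We show that $M\geqslant n$ midpoints allow only $O(n\sqrt M)$ iterations, and that this is sharp for both parities.

**Main contributions.**

1. We prove that the worst-case depth of $d$-DRFWL(2) GNNs is **$\Theta(n^2)$ for odd $d$ and $\Theta(n^{3/2})$ for even $d$**. In particular, the linear bound for FWL(2) fails for every fixed $d$.
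2. We determine the dependence on the maximum degree, up to a factor $O(\log^2\Delta)$. On sparse graphs the depth grows like $n\Delta^{\lceil d/2\rceil}$, although about $n\Delta^d$ pairs may be stored.
3. We give two upper bounds for FWL(2) on a general set of stored pairs, in terms of clique covers. One of them yields depth $O(d^3n\log^2n)$ on planar graphs of arbitrary degree.

## 2 Preliminaries

### 2.1 Notations

Graphs are finite, simple and undirected. We write $\operatorname{dist}(u,v)$ for the shortest-path distance and $\mathcal B_k(u)=\{v:\operatorname{dist}(u,v)\leqslant k\}$. Double braces denote multisets, $\hom(F,G)$ is the number of homomorphisms from $F$ to $G$, and logarithms have base 2. Constants in $O_d$, $\Omega_d$ and $\Theta_d$ may depend on $d$. All other constants are absolute.

### 2.2 FWL(2) on a set of stored pairs

**Definition 2.1 (Pair system).** A *pair system* consists of a finite node set $V$, a reflexive and symmetric relation $R\subseteq V^2$ of *stored pairs*, and a coloring $W^{(0)}$ of $R$. We require that diagonal pairs share no color with other pairs, and that $W^{(0)}(u,v)$ determines $W^{(0)}(v,u)$. For $(u,v)\in R$, the update is

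$$
W^{(t+1)}(u,v)=\Big(W^{(t)}(u,v),\ \{\!\!\{(W^{(t)}(u,z),W^{(t)}(z,v)):(u,z),(z,v)\in R\}\!\!\}\Big).\tag{1}
$$

The *stabilization time* is the least $T$ for which $W^{(T)}$ and $W^{(T+1)}$ induce the same partition of $R$. A *clique* is a set $K\subseteq V$ with $K\times K\subseteq R$.

FWL(2) is the case $R=V^2$. The $d$-DRFWL(2) test of [1], with injective hash functions, is the case

$$
R=\{(u,v):\operatorname{dist}(u,v)\leqslant d\},\qquad W^{(0)}(u,v)=\operatorname{dist}(u,v).
$$

In [1] the multiset in (1) is grouped by the distances from $z$ to $u$ and $v$. This gives the same partitions, since colors determine distances.

A test *separates* two graphs at iteration $t$ if their multisets of colors $W^{(t)}$ differ. Some $t$-layer $d$-DRFWL(2) GNN separates two graphs if and only if the test separates them at iteration $t$ [1, Appendix B.3].

**Definition 2.2 (Depth).** Consider the pairs of graphs, each with at most $n$ nodes and maximum degree at most $\Delta$, that $d$-DRFWL(2) eventually separates. The *depth* $T_d(n,\Delta)$ is the least iteration at which it separates all of them. We put $T_d(n)=T_d(n,n)$.

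Running $d$-DRFWL(2) on $G$ and $H$ produces the same colors as running it on their disjoint union. If it separates them at all, it therefore does so by the stabilization time of the union.

## 3 The depth of $d$-DRFWL(2) GNNs

Our main result gives the depth up to a constant factor for every $d$.

**Theorem 3.1.** For every $d\geqslant1$,

$$
T_d(n)=\begin{cases}\Theta_d(n^2)&\text{if $d$ is odd},\\ \Theta_d(n^{3/2})&\text{if $d$ is even}.\end{cases}
$$

It is the case $\Delta=n$ of the next theorem, which also covers the sparse graphs that the model was designed for. Put $\Delta_*=\Delta$ for odd $d$ and $\Delta_*=1$ for even $d$.

**Theorem 3.2.** For $d\geqslant 1$, $n\geqslant30d$ and $8\leqslant\Delta\leqslant n$,

$$
\Omega_d\Big(\min\big\{n\Delta^{\lceil d/2\rceil},\ n^{3/2}\Delta_*^{1/2}\big\}\Big)\leqslant T_d(n,\Delta)\leqslant O_d\Big(\min\big\{n\Delta^{\lceil d/2\rceil}\log^2\Delta,\ n^{3/2}\Delta_*^{1/2}\big\}\Big).
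$$

The graphs behind the lower bound are easy for the unrestricted test, so the delay is caused by the restriction.

**Theorem 3.3.** For $d,n,\Delta$ as above, there are connected, unlabeled graphs $G_0,G_1$, with at most $n$ nodes and maximum degree at most $\Delta$, such that:

1. FWL(2) separates them at iteration $\lceil\log n\rceil$;
2. $d$-DRFWL(2) separates them, but needs $\Omega_d(\min\{n\Delta^{\lceil d/2\rceil},n^{3/2}\Delta_*^{1/2}\})$ iterations to do so.

Appendix A contains the proof. The two graphs differ by a twist in a double cover of a long cycle. To find the twist, the test must slide a pair of nodes from one end of the cycle to the other, with one node on each side. The possible positions of this pair form a grid. We add a scaffold that brings selected pairs within distance $d$ but carries no information about the twist. The selected pairs form a long induced path in the grid, and the test has to follow it.

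## 4 Depth bounds from clique covers

The upper bounds hold for all pair systems, so they also allow node and edge features in the initial coloring.

**Theorem 4.1.** In a pair system, let $K_1,K_2,\ldots$ be finitely many cliques of size at most $\omega$, and let $Y_1,Y_2,\ldots$ be node sets. Suppose that for every $(u,v)\in R$, either $(u,v)$ or $(v,u)$ lies in some $K_i\times Y_i$. Then the stabilization time is $O(\kappa\log^2(2\omega))$, where $\kappa=\sum_i|Y_i|$.

**Theorem 4.2.** Suppose that a pair system has $n$ nodes and that $R$ is the union of the sets $J\times J$ over at most $M$ cliques $J$, where $M\geqslant n$. Then the stabilization time is $O(n\sqrt M)$.

Both theorems are proved in Appendix B. The colors of the pairs $(a,\cdot)$ define a subspace of $\mathbb R^V$ that grows over time. Within a clique, a new vector in the subspace of $a$ is orthogonal to the old subspace of $b$, unless the color class of $(a,b)$ is itself splitting. Random sampling removes these exceptions. A dimension count then limits the number of new vectors.

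**Corollary 4.3.** On a graph with $n$ nodes, $m$ edges and maximum degree at most $\Delta$, where $n,\Delta\geqslant2$, the stabilization time of $d$-DRFWL(2) is

1. $O(n^{3/2})$ for even $d$, and $O(n\sqrt{n+m})$ for odd $d$;
2. $O_d(n\Delta^{\lceil d/2\rceil}\log^2\Delta)$;
3. $O(d^3n\log^2n)$ if the graph is planar.

*Proof.* Let $k=\lfloor d/2\rfloor$. Every ball $\mathcal B_k(c)$ is a clique of the pair system.

(1) For even $d$, these $n$ cliques cover all stored pairs. For odd $d$, add the clique $\mathcal B_k(c)\cup\mathcal B_k(c')$ for each edge $cc'$. Apply Theorem 4.2.

(2) Apply Theorem 4.1 with $K_c=\mathcal B_k(c)$ and $Y_c=\mathcal B_{d-k}(c)$ for all nodes $c$.

(3) Given an ordering of the nodes, $c$ is *weakly $d$-reachable* from $v$ if $c$ is the least node of some path of length at most $d$ from $v$ to $c$. Every planar graph has an ordering in which at most $\binom{d+2}{2}(2d+1)$ nodes are weakly $d$-reachable from each node [4]. Let $K_c=\mathcal B_k(c)$, and let $Y_c$ consist of the nodes from which $c$ is weakly $d$-reachable. For a stored pair, take the least node $c$ on a shortest path between its ends. Both ends lie in $Y_c$, and at least one lies in $K_c$. So Theorem 4.1 applies with $\kappa=O(d^3n)$. ∎

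Parts (1) and (2), applied to disjoint unions, give the upper bound in Theorem 3.2. Theorem 3.3 gives the lower bound.

## 5 Related works

**The iteration number of Weisfeiler-Leman tests.** For FWL(2), the trivial quadratic bound was improved to $O(n^2/\log n)$ by Kiefer and Schweitzer [5], to $O(n\log n)$ by Lichter, Ponomarenko and Schweitzer [6], and to $5(n-1)$ by Döring and Neuen [2]. These are the closest earlier results. The last two use the fact that a product of two color matrices lies in the span of the next coloring. This fails for pair systems, and Theorem 3.3 shows that the conclusions fail too. We share with [2, 6] the idea of measuring progress by linear algebra. Superlinear lower bounds are known for tests of higher dimension [7, 8, 9], whereas ours use only pairs.

**Sparse variants of FWL(2).** Zhou and Zhang [10] study the homomorphism counts that $d$-DRFWL(2) determines. Barceló et al. [11] study an edge-based test closely related to the case $d=1$. Chen et al. [12] sparsify FWL(2) along small separators. They bound the time that a message needs to cross the graph, and point out that this does not bound stabilization.

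**Sources of the techniques.** Our twisted graphs are a simple form of the construction of Cai, Fürer and Immerman [13], which Fürer [3] used for iteration lower bounds. We compare their homomorphism counts through linear systems, as Roberson does [14]. Long chains without shortcuts also appear in lower bounds for constraint propagation [15] and graph bootstrap percolation [16]. The upper bounds use isolation by random sampling, in the spirit of Valiant and Vazirani [17], and the degree ordering of Chiba and Nishizeki [18].

## 6 Conclusion and limitations

Restricting FWL(2) to nearby pairs lowers the cost of a layer and raises the worst-case number of layers by a polynomial factor. For odd $d$, moving to $d+1$ gives a model that is strictly more powerful [1] and whose worst-case depth is smaller by a factor of order $\sqrt n$.

The bounds in Theorem 3.2 match when $\Delta$ is bounded and when $\Delta^{2\lfloor d/2\rfloor}\geqslant n$. In between, we do not know whether the factor $\log^2\Delta$ can be removed for $d\geqslant2$. Our results concern worst-case discriminative power. A particular task, such as counting short cycles, may need only a few layers.

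## A Proof of Theorem 3.3

### A.1 The construction

Let $k=\lfloor d/2\rfloor$. Take positive integers $q$ and $r$, with $r=1$ if $d$ is even. Put $s=q^k$ and $L=rs$. Let $P$ be a positive multiple of $s$, and put $N=3LP$.

For $0\leqslant p<P$, the *block* $I_p$ consists of the integers $3Lp+L+i$ with *offset* $0\leqslant i<L$. Integers in different blocks differ by more than $2L$, and by at least $3L$ if their offsets agree.

**The snake.** Two cells of a grid are adjacent if they differ by one in one coordinate and agree in the other. We first define a path $\Sigma$ in the $L\times L$ grid from $(0,0)$ to $(L-1,L-1)$. With $g=\lfloor(L-1)/4\rfloor$, traverse the full rows $0,2,\ldots,4g$ in alternating directions, joining consecutive rows by one cell at the end. Then climb the last column. This path is induced and has at least $(2g+1)L\geqslant L^2/4$ cells.

In the $N\times N$ grid, take the staircase $(0,0),(1,0),(1,1),\ldots,(N-1,N-1)$. Replace its part in each square $I_p\times I_p$ by a translate of $\Sigma$. The only remaining staircase cells adjacent to such a square are the one just before it and the one just after it, and each is adjacent only to a corner. So the result is an induced path $\pi_0,\ldots,\pi_\ell$, which we call the *snake*. It satisfies $\ell\geqslant PL^2/4$, and each of its cells $(x,y)$ has $|x-y|\leqslant L$.

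**The cycle.** Take *terminals* $a_0,\ldots,a_{N-1},b_{N-1},\ldots,b_0$ in this cyclic order. Join consecutive terminals by paths of length $d$, called *segments*. This gives a cycle $C$ of length $2Nd>3d$. We identify a snake cell $(x,y)$ with the pair $\{a_x,b_y\}$ and call it a *rung*. The ends of $\pi_0$, and those of $\pi_\ell$, are joined by a segment. Fix an edge $e$ of the segment for $\pi_\ell$.

**The scaffold.** The scaffold $D$ has layers $0,\ldots,d$, and its edges join consecutive layers. Layer $0$ consists of the $a_x$ and layer $d$ of the $b_y$. Its other nodes are new. Each rung outside the block squares, except $\pi_0$ and $\pi_\ell$, gets a private path of length $d$ through the layers.

The rungs inside the squares share butterfly networks. A *butterfly* has levels $0,\ldots,k$, each a copy of $\{1,\ldots,q\}^k$. Nodes on levels $i-1$ and $i$ are adjacent if they agree outside coordinate $i$. Each of its $s$ *inputs* (level 0) is joined by a path of length $k$ to each of its $s$ *outputs* (level $k$). Number the outputs $0,\ldots,s-1$. For $k=0$, a butterfly is a single node.

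Divide the blocks into batches of $s$ blocks, and do the following for each batch.

- For each offset $i$, add a *left butterfly* $i$ in layers $0,\ldots,k$. Its inputs are the $s$ terminals $a_x$ for which $x$ has offset $i$ in a block of the batch.
- Likewise, for each offset $j$, add a *right butterfly* $j$ on the terminals $b_y$, in layers $d,\ldots,d-k$.
- For each $(i,j)\in\Sigma$, take output $\lfloor j/r\rfloor$ of left butterfly $i$ and output $\lfloor i/r\rfloor$ of right butterfly $j$. **Join them by an edge if $d$ is odd, and identify them if $d$ is even.**

For even $d$ we have $r=1$, so each output takes part in at most one identification. In $B=C\cup D$, the ends of every rung are joined by a path of length $d$.

**The two graphs.** For $\sigma\in\mathbb F_2$, the graph $G_\sigma$ has node set $V(B)\times\mathbb F_2$. For an edge $uv$ of $D$, join $(u,\alpha)$ to $(v,\beta)$ for all $\alpha,\beta$. For an edge $uv$ of $C$, join them exactly when

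$$
\alpha+\beta=\sigma\cdot 1_{uv=e}.\tag{2}
$$

Both graphs are connected, because $B$ is connected and $D$ has an edge. The graph $B$ has at most $2Nd+2N(d-1)+2kLP\leqslant5Nd$ nodes, so $G_\sigma$ has at most $30dLP$ nodes. If $q,r\leqslant\rho$, then its maximum degree is at most $\max\{2+2(\rho+2),4\rho\}\leqslant8\rho$.

### A.2 The graphs are separated

**Lemma A.1.** $d$-DRFWL(2) separates $G_0$ and $G_1$. FWL(2) separates them at iteration $\lceil\log(2Nd)\rceil$.

*Proof.* Let $\varphi:F\to B$ be a homomorphism. Its lifts to $G_\sigma$ are the solutions of the linear equations (2), one for each edge of $F$ that is mapped into $C$. The left-hand sides do not depend on $\sigma$, and the system is homogeneous for $\sigma=0$. So $\varphi$ has at least one lift to $G_0$, and at least as many as to $G_1$.

Suppose that some $\varphi$ maps a cycle of $F$ to a closed walk in $C$ that uses $e$ exactly once. Summing the equations along this cycle shows that $\varphi$ has no lift to $G_1$. Hence $\hom(F,G_0)>\hom(F,G_1)$.

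For $F=C$, this shows that the graphs differ in $\operatorname{tr}A^{2Nd}$, where $A$ is the adjacency matrix. By induction, the FWL(2) color of $(u,v)$ at iteration $t$ determines $(A^i)_{uv}$ for all $i\leqslant2^t$. This proves the second claim.

For the first claim, let $\circ$ be the entrywise product, put $M_0=A^d$, and define

$$
M_{i+1}=\begin{cases}A^d\circ(A^dM_i)&\text{if $\pi_i,\pi_{i+1}$ differ in the first coordinate},\\ A^d\circ(M_iA^d)&\text{otherwise}.\end{cases}
$$

The matrices $A,\ldots,A^d,M_0,\ldots,M_\ell$ vanish outside the stored pairs. By (1) and induction, their entries are determined by the $d$-DRFWL(2) colors at iteration $d+\ell$. So the multiset of these colors determines the sum of the entries of $M_\ell$.

This sum equals $\hom(F,G_\sigma)$ for the following graph $F$. Begin with a *crossing path* of length $d$, and call its ends left and right. In each of $\ell$ steps, add a node that replaces the left or the right end, as the snake dictates. Join it to the replaced end by a new *side path*, and to the other end by a new crossing path, both of length $d$.

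Map the $i$-th crossing path to a path of length $d$ for the rung $\pi_i$, using the segments for $i=0,\ell$. Map the side paths to the corresponding segments. The side paths and the first and last crossing paths form a cycle whose image lies in $C$ and uses $e$ exactly once. Thus $\hom(F,G_0)>\hom(F,G_1)$. ∎

### A.3 Separation is slow

Call a pair of nodes of $C$ *near* if their distance in $C$ is at most $d$. Define a height $h$ on $C$ by $h(a_x)=h(b_x)=x$ and linear interpolation along segments. The heights of the two nodes in a near pair or a rung differ by at most $L$.

**Lemma A.2.** If $u,v\in C$ satisfy $\operatorname{dist}_B(u,v)\leqslant d$ and $|h(u)-h(v)|\leqslant2L$, then $\{u,v\}$ is near or is a rung.

*Proof.* Suppose that the pair is not near. A shortest path from $u$ to $v$ then uses an edge of $D$, so it contains no whole segment. It therefore consists of part of a segment, a path in $D$ between distinct terminals $z$ and $z'$, and part of a segment. The outer parts, which may be empty, have total length less than $d$.

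Suppose that $z,z'$ are both in layer $0$. The path between them stays in layers $0,\ldots,k$. In these layers the left butterflies are disjoint and the private paths are dead ends. So $z,z'$ are inputs of one butterfly, and $|h(z)-h(z')|\geqslant3L$. This gives $|h(u)-h(v)|>3L-1\geqslant2L$, a contradiction. Layer $d$ is symmetric.

Hence the path in $D$ joins layers $0$ and $d$. It has length exactly $d$, it visits each layer once, and $\{u,v\}=\{a_x,b_y\}$. If it is a private path, this pair is a rung. Otherwise it passes through a left butterfly $i$ and a right butterfly $j$ with $(i,j)\in\Sigma$. Then $x$ and $y$ have offsets $i$ and $j$. They lie in the same block because $|x-y|\leqslant2L$, so the pair is again a rung. ∎

Let $\Lambda_t$ consist of the pairs $\{u,u\}$ with $u\in V(B)$, the near pairs, and the rungs $\pi_i$ with $\min\{i,\ell-i\}\leqslant t$. Give each such pair a sign $\varepsilon\in\mathbb F_2$:

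- $\varepsilon(u,u)=0$;
- a near pair has sign 1 exactly when its shorter arc in $C$ contains $e$;
- $\pi_i$ has sign 1 exactly when $i>\ell/2$.

The only near pairs of the form $\{a_x,b_y\}$ are $\pi_0$ and $\pi_\ell$, and the rules agree on them.

**Lemma A.3.** Let $t+1<\ell/2$. If $\{u,z\},\{z,v\}\in\Lambda_t$ and $\operatorname{dist}_B(u,v)\leqslant d$, then $\{u,v\}\in\Lambda_{t+1}$ and $\varepsilon(u,v)=\varepsilon(u,z)+\varepsilon(z,v)$.

*Proof.* This is immediate if two of the nodes coincide. Otherwise all three lie on $C$, and Lemma A.2 shows that $\{u,v\}$ is near or is a rung.

If all three pairs are near, their shorter arcs form a closed walk of length at most $3d<|C|$. This walk uses $e$ an even number of times, which gives the claim.

Otherwise one of the three pairs is a rung $\{a_x,b_y\}$ that is not near. The third node is a terminal, since an interior node of a segment is near only to the two terminals at the ends of that segment. By symmetry, let it be $a_{x'}$. The pair $\{a_x,a_{x'}\}$ must be near, so $|x-x'|=1$ and its sign is 0. The pair $\{a_{x'},b_y\}$ must be a rung.

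The two rungs are adjacent cells, so they are consecutive on the induced snake. At least one of them belongs to $\Lambda_t$. Hence their indices are both at most $t+1$ or both at least $\ell-t-1$. In either case both belong to $\Lambda_{t+1}$ and they have the same sign. ∎

**Lemma A.4.** $d$-DRFWL(2) does not separate $G_0$ and $G_1$ at any iteration $t<\ell/2$.

*Proof.* Give unstored pairs the color $\bot$. We prove the following by induction on $t<\ell/2$.

> The color of $((u,\alpha),(v,\beta))$ in $G_\sigma$ at iteration $t$ depends only on $(u,v)$ if $\{u,v\}\notin\Lambda_t$. It depends only on $(u,v)$ and $\alpha+\beta+\sigma\varepsilon(u,v)$ if $\{u,v\}\in\Lambda_t$.

**Base case.** Consider a walk in $B$ from $u$ to $v$ of length at most $d$. If it uses an edge of $D$, it lifts to a walk from $(u,\alpha)$ to $(v,\beta)$ for all $\alpha,\beta,\sigma$. If not, then $\{u,v\}\in\Lambda_0$, and it lifts exactly when $\alpha+\beta=\sigma\varepsilon(u,v)$. So distances up to $d$ have the stated dependence, and so does the property of being stored.

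**Induction step.** If $\operatorname{dist}_B(u,v)>d$, the color is always $\bot$. Otherwise, consider the joint contribution of the two nodes $(z,0)$ and $(z,1)$ to the multiset in (1). If at most one of $\{u,z\},\{z,v\}$ lies in $\Lambda_t$, this contribution does not depend on $\alpha,\beta,\sigma$. If both do, it depends only on $\alpha+\beta+\sigma(\varepsilon(u,z)+\varepsilon(z,v))$. Lemma A.3 then gives the required form.

For fixed $(u,v)$, the multiset of colors over the four choices of $(\alpha,\beta)$ is therefore the same in both graphs. ∎

### A.4 Choice of parameters

*Proof of Theorem 3.3.* Put $n'=n/(30d)\geqslant1$ and $\rho=\lfloor\Delta/8\rfloor$. For odd $d$, let $r=\min\{\rho,\lfloor n'\rfloor\}$. Then $r=\Theta_d(\Delta_*)$ for both parities.

Let $q\leqslant\rho$ be the largest positive integer with $rq^{2k}\leqslant n'$. Either $q=\rho$ or $r(2q)^{2k}>n'$. Therefore

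$$
L=rq^k\geqslant\min\{r\rho^k,\ 2^{-k}\sqrt{rn'}\}=\Omega_d\big(\min\{\Delta^{\lceil d/2\rceil},\sqrt{n\Delta_*}\}\big).
$$

Since $Ls\leqslant n'$, there is a positive multiple $P$ of $s$ with $n'/2\leqslant LP\leqslant n'$. The resulting graphs have at most $n$ nodes and maximum degree at most $\Delta$. Also $2Nd\leqslant n$ and $\ell\geqslant PL^2/4\geqslant n'L/8$. Lemmas A.1 and A.4 give the theorem. ∎

## B Proofs of Theorems 4.1 and 4.2

Fix a pair system with $n$ nodes and stabilization time $T$. The notation here is independent of Appendix A.

### B.1 Row spaces

A *$t$-class* is a color class of $W^{(t)}$. By induction on $t$, the transpose of a $t$-class is a $t$-class. Let $\gamma_t(a,y)$ be the $t$-class containing $(a,y)$, and write $\gamma[a]=\{y:(a,y)\in\gamma\}$ for a class $\gamma$.

For $t\geqslant 1$, let $\delta_t$ be the number of $t$-classes minus the number of $(t-1)$-classes. Put $\delta_t=0$ for $t\leqslant0$. Thus $\delta_t\geqslant1$ exactly when $1\leqslant t\leqslant T$. Define

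$$
\theta_t(a,y)=\frac1{|\gamma_t(a,y)|}-\frac1{|\gamma_{t-1}(a,y)|}
$$

on $R$, set $\theta_t=0$ outside $R$, and extend $\theta_t$ additively to sets of pairs. It is nonnegative and symmetric, and $\theta_t(V^2)=\delta_t$.

The *row space* $E_t(a)\subseteq\mathbb R^V$ is spanned by the indicator vectors of the sets $\gamma[a]$, over all $t$-classes $\gamma$. These spaces increase with $t$. Let $Q_t(a)$ be the orthogonal complement of $E_{t-1}(a)$ in $E_t(a)$. We write $\Pi_S$ for the orthogonal projection onto a subspace $S$, and $e_y$ for a standard basis vector.

The *node class* $X_t(a)$ consists of the nodes $b$ with $W^{(t)}(b,b)=W^{(t)}(a,a)$. Call $t\geqslant3$ *quiet* if the node classes are the same at times $t-3$ and $t+2$. For a fixed quiet $t$, write

$$
X(a)=X_t(a),\qquad \mu(a)=\frac1{|X(a)|},\qquad \mu(A)=\sum_{a\in A}\mu(a).
$$

Note that $\mu(A)$ is at most the number of node classes that meet $A$.

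**Lemma B.1.** Let $t$ be quiet. Every class $\gamma$ at a time in $[t-2,t+1]$ lies in a product $X\times X'$ of node classes, and $|\gamma[a]|=\mu(a)|\gamma|$ for all $a\in X$. Moreover, for $\tau\in\{t-1,t,t+1\}$:

1. $\|\Pi_{Q_\tau(a)}e_y\|^2=\theta_\tau(a,y)/\mu(a)$ for all $a,y$;
2. if a $(\tau-1)$-class $\gamma$ with $\gamma[a]\neq\varnothing$ is the union of $m$ $\tau$-classes, then $\theta_\tau(\{a\}\times\gamma[a])=(m-1)\mu(a)$.

*Proof.* In (1), the terms $z=u$ and $z=v$ can be recognized by their diagonal colors. So $W^{(i)}(u,v)$ determines $W^{(i-1)}(u,u)$ and $W^{(i-1)}(v,v)$. Also, $W^{(i+1)}(a,a)$ determines $|\gamma[a]|$ for every $i$-class $\gamma$. Since $t$ is quiet, the first assertion follows.

For $(a,y)\in R$ and $\gamma=\gamma_i(a,y)$, we have $\|\Pi_{E_i(a)}e_y\|^2=1/|\gamma[a]|$. Subtracting the case $i=\tau-1$ from the case $i=\tau$ gives part 1. For unstored pairs both sides vanish. Part 2 follows because $|\gamma'[a]|/|\gamma'|=\mu(a)$ both for $\gamma'=\gamma$ and for each of its $m$ parts. ∎

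The next lemma takes the place of closure under matrix products.

**Lemma B.2 (Orthogonality).** Let $t\geqslant2$ and $(a,b)\in R$. If $\gamma_{t-2}(a,b)=\gamma_{t+1}(a,b)$, then $Q_t(a)\perp E_{t-2}(b)$.

*Proof.* Let $\gamma=\gamma_{t-2}(a,b)$, let $f\in Q_t(a)$, and let $\beta$ be a $(t-2)$-class. The value $f(z)$ is zero if $(a,z)\notin R$, and otherwise depends only on $W^{(t)}(a,z)$. By (1), the inner product $\langle f,1_{\beta[b']}\rangle$ is therefore determined by $W^{(t+1)}(a,b')$ whenever $(a,b')\in R$. As $\gamma$ is a $(t+1)$-class, this inner product is the same for all $b'\in\gamma[a]$. Summing over these $b'$ gives

$$
|\gamma[a]|\,\langle f,1_{\beta[b]}\rangle=\sum_{z:(a,z)\in R}f(z)\,\big|\{b':(a,b')\in\gamma,\ (b',z)\in\beta\}\big|.
$$

Both $\gamma$ and $\beta$ are $(t-2)$-classes, so the last factor is determined by $W^{(t-1)}(a,z)$. The right-hand side is thus the inner product of $f$ with a vector in $E_{t-1}(a)$, and it vanishes. ∎

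### B.2 The potential

Give the nodes independent uniform random numbers $\xi_a\in[0,1]$. For a clique $K$, a set $Y\subseteq V$ and $0<p\leqslant1$, define

$$
Z_t=\Big\{a\in K:\xi_a\leqslant\frac p{|X_t(a)|}\Big\},\qquad S_t=\sum_{a\in Z_t}E_t(a),\qquad \Psi_{K,Y,p}(t)=\mathbb E\sum_{y\in Y}\|\Pi_{S_t}e_y\|^2.
$$

Node classes only shrink, so $Z_t$ and $S_t$ increase with $t$. Hence $\Psi_{K,Y,p}$ is nondecreasing, with values in $[0,|Y|]$. The *conflict set* of $a\in K$ is

$$
C_t(a)=\{b\in K:\gamma_{t-2}(a,b)\ne\gamma_{t+1}(a,b)\}.
$$

**Lemma B.3.** Let $t$ be quiet and $\Gamma\subseteq K\times Y$. Write $\Gamma_y=\{b:(b,y)\in\Gamma\}$. If $\mu(C_t(a))+\mu(\Gamma_y)\leqslant1/(2p)$ for all $(a,y)\in\Gamma$, then

$$
\Psi_{K,Y,p}(t)-\Psi_{K,Y,p}(t-2)\geqslant\frac p2\,\theta_t(\Gamma).
$$

*Proof.* Since $t$ is quiet, $Z_{t-2}=Z_t$. For $(a,y)\in\Gamma$, consider the event that $Z_t$ contains $a$ and no other node of $C_t(a)\cup\Gamma_y$. By independence and the union bound, its probability is at least $p\mu(a)/2$.

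On this event, $Q_t(a)\subseteq S_t$, and Lemma B.2 gives $Q_t(a)\perp S_{t-2}$. By Lemma B.1(1),

$$
\|\Pi_{S_t}e_y\|^2-\|\Pi_{S_{t-2}}e_y\|^2\geqslant\|\Pi_{Q_t(a)}e_y\|^2=\theta_t(a,y)/\mu(a).
$$

For fixed $y$, the events for different $a\in\Gamma_y$ are disjoint, and the left-hand side is always nonnegative. Take expectations and sum over $y$. ∎

**Lemma B.4.** Let $t$ be quiet, and let $\lambda\geqslant1$ satisfy $\lambda\geqslant\min\{|K|,\delta_{t-1}+\delta_t+\delta_{t+1}\}$. For $p=1/(4\lambda)$,

$$
\Psi_{K,Y,p}(t)-\Psi_{K,Y,p}(t-2)\geqslant\frac{\theta_t(K\times Y)}{8\lambda}.
$$

*Proof.* Let $\Gamma$ be the set of pairs in $K\times Y$ with $\theta_t>0$. If a node class $X'$ meets $C_t(a)$, then $X(a)\times X'$ contains a $(t-2)$-class that splits by time $t+1$. There are at most $\delta_{t-1}+\delta_t+\delta_{t+1}$ such classes. Similarly, at most $\delta_t$ node classes meet $\Gamma_y$. Both sets lie in $K$, so each has $\mu$-weight at most $\lambda$. Apply Lemma B.3. ∎

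### B.3 Peaks

Lemma B.4 is useful when $\delta_t$ is not much smaller than its neighbors. Fix a cap $\omega\in[1,\infty]$ and put $\hat\delta_t=\min\{\delta_t,\omega\}$. Call $t\in[1,T]$ a *peak* if $\hat\delta_{t'}\leqslant2\hat\delta_t$ whenever $|t'-t|\leqslant2$. Its *level* is $\lfloor\log\hat\delta_t\rfloor$. A peak $t$ is *regular* if $t-1$, $t$ and $t+1$ are all quiet.

**Lemma B.5.** If there are $P_j$ peaks of level $j$, then $T\leqslant\sum_{j\geqslant0}(4j+1)P_j$. At most $7n$ peaks are not regular.

*Proof.* Start from any $t\in[1,T]$. While the current time is not a peak, move by at most 2 to a time where $\hat\delta$ is more than twice as large. This ends at a peak. If its level is $j$, at most $j$ moves were made, so it is within distance $2j$ of the start. This proves the first claim.

If a peak $t$ is not regular, then $t\leqslant3$ or the node classes change in one of the iterations $t-3,\ldots,t+3$. They change at most $n-1$ times in total. ∎

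### B.4 Proof of Theorem 4.1

Use the cap $\omega$ and fix a level $j$. Let $\lambda=10\cdot2^j$ and $\Psi=\sum_i\Psi_{K_i,Y_i,1/(4\lambda)}$. This function is nondecreasing, with values in $[0,\kappa]$.

At a regular peak $t$ of level $j$,

$$
\min\{\omega,\delta_{t-1}+\delta_t+\delta_{t+1}\}\leqslant\hat\delta_{t-1}+\hat\delta_t+\hat\delta_{t+1}\leqslant5\hat\delta_t\leqslant\lambda.
$$

The covering hypothesis and the symmetry of $\theta_t$ give $\sum_i\theta_t(K_i\times Y_i)\geqslant\delta_t/2\geqslant2^{j-1}$. By Lemma B.4, $\Psi(t)-\Psi(t-2)\geqslant1/160$. So there are at most $320\kappa$ regular peaks of level $j$.

The diagonal pairs are covered, so $\kappa\geqslant n$. Lemma B.5 now gives

$$
T\leqslant\sum_{0\leqslant j\leqslant\log\omega}(4j+1)\cdot327\kappa=O(\kappa\log^2(2\omega)).\qquad∎
$$

### B.5 Proof of Theorem 4.2

Use the cap $\infty$. To avoid logarithmic losses, we show that the number of regular peaks decays geometrically with the level:

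$$
\text{there are }O\big(n\sqrt M\,2^{-j/6}\big)\text{ regular peaks of level }j.\tag{3}
$$

This suffices. All levels are at most $2\log n$, so Lemma B.5 gives $T=O(n\sqrt M)+O(n\log n)=O(n\sqrt M)$.

Fix $j$, and put $\eta=2^j$ and $s=\lceil nM^{-1/2}\eta^{-1/6}\rceil$. Since $M\geqslant n$, we have $s\leqslant2\sqrt M$. Choose a maximal family of pairwise disjoint cliques $K_i$ with exactly $s$ nodes each, and let $U$ be their union. There are at most $n/s$ of them. By maximality, every clique has at most $s-1$ nodes outside $U$.

Call a node class *small* if its size is at most $s\eta^{-2/3}$. Let $Y_i$ be the union of all small classes $X_\tau(b)$ with $b\in K_i$ and $\tau\geqslant0$. For fixed $b$ these classes are nested, so $|Y_i|\leqslant s^2\eta^{-2/3}$.

With $p=1/(48\eta)$ and $p'=\eta^{-2/3}/54$, define three nondecreasing, nonnegative potentials:

$$
\begin{aligned}
\Psi_1&=\sum_J\Psi_{J,\,J\setminus U,\,p}\leqslant M(s-1)\leqslant n\sqrt M\,\eta^{-1/6},\\
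\Psi_2&=\sum_i\Psi_{K_i,Y_i,p}\leqslant ns\,\eta^{-2/3}\leqslant2n\sqrt M\,\eta^{-2/3},\\
\Psi_3&=\sum_i\Psi_{K_i,V,p'}\leqslant n^2/s\leqslant n\sqrt M\,\eta^{1/6}.
\end{aligned}
$$

Here $J$ ranges over the cliques in the hypothesis.

Let $t$ be a regular peak of level $j$. Then $\eta\leqslant\delta_t<2\eta$, and $\delta_{t'}<4\eta$ for $|t'-t|\leqslant2$. So Lemma B.4 applies with $\lambda=12\eta$ at each of the times $t-1,t,t+1$. We show that one of the potentials increases between times $t-3$ and $t+1$.

**Case 1: $\theta_t(U\times U)\leqslant\delta_t/2$.** By symmetry, $\theta_t(V\times(V\setminus U))\geqslant\delta_t/4$. Every stored pair in this set lies in some $J\times(J\setminus U)$. By Lemma B.4, $\Psi_1$ increases by at least $1/384$.

**Case 2: $\sum_i\theta_\tau(K_i\times Y_i)\geqslant\eta^{2/3}$ for some $\tau\in\{t-1,t,t+1\}$.** By Lemma B.4 at time $\tau$, the potential $\Psi_2$ increases by at least $\eta^{-1/3}/96$.

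**Case 3: neither condition holds.** We construct a set $\Gamma$ to which Lemma B.3 applies with the rate $p'$.

First we bound the conflicts. For $a\in K_i$, take the conflict set $C_t(a)$ within $K_i$, and let $c(a)$ be the number of small node classes that meet it. Its at most $s$ nodes in other classes have weight at most $\eta^{2/3}/s$ each. Hence

$$
\mu(C_t(a))\leqslant c(a)+\eta^{2/3}.\tag{4}
$$

Every class $X'$ counted by $c(a)$ lies in $Y_i$. Also, $X(a)\times X'$ contains a class that splits at some time $\tau\in\{t-1,t,t+1\}$. Lemma B.1(2) gives $\theta_\tau(\{a\}\times X')\geqslant\mu(a)$. Since Case 2 fails,

$$
\sum_{a\in U}\mu(a)c(a)\leqslant3\eta^{2/3}.
$$

Call $a\in U$ *bad* if $c(a)>24\eta^{2/3}$. The bad nodes have total $\mu$-weight at most $1/8$. Lemma B.1(2) also gives $\theta_t(\{a\}\times V)\leqslant\mu(a)\delta_t$. So the pairs with a bad first node have $\theta_t$-mass at most $\delta_t/8$.

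Next we orient the pairs. For a node class $X$, let $g(X)$ be the number of node classes $X'$ with $\theta_t(X\times X')>0$. Each such product contains a class that splits at time $t$, so $\sum_Xg(X)\leqslant\delta_t$. Define

$$
\Gamma=\{(a,y)\in U\times U:\ \theta_t(a,y)>0,\ \ g(X(a))\geqslant g(X(y)),\ \ a\text{ is not bad}\}.
$$

Since Case 1 fails and $\theta_t$ is symmetric, $\theta_t(\Gamma)\geqslant\delta_t/4-\delta_t/8\geqslant\eta/8$.

Suppose that $\Gamma_y$ meets $m$ node classes. Then $m\leqslant g(X(y))$, and $m\cdot g(X(y))\leqslant\sum_Xg(X)\leqslant\delta_t$. Hence $\mu(\Gamma_y)\leqslant m\leqslant\sqrt{\delta_t}\leqslant2\eta^{2/3}$. Together with (4), this gives

$$
\mu(C_t(a))+\mu(\Gamma_y)\leqslant27\eta^{2/3}=\frac1{2p'}\qquad\text{for all }(a,y)\in\Gamma.
$$

Apply Lemma B.3 to $\Gamma\cap(K_i\times V)$ for each $i$, and sum. The potential $\Psi_3$ increases by at least $(p'/2)(\eta/8)=\eta^{1/3}/864$.

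**Counting the peaks.** Each iteration belongs to at most four of the windows from $t-3$ to $t+1$. We may therefore bound the number of peaks in each case by four times the upper bound on its potential, divided by the increase. The three cases occur at most

$$
O(n\sqrt M\,\eta^{-1/6}),\qquad O(n\sqrt M\,\eta^{-1/3}),\qquad O(n\sqrt M\,\eta^{-1/6})
$$

times, respectively. This proves (3), and with it Theorem 4.2. ∎
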